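# A Short Proof of Sparsistency for DDAC-SpAM by Direct Comparison of Objective Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** DDAC-SpAM fits a high-dimensional sparse additive model by decorrelating the design and solving a separate group lasso on each part of the feature set. He, Wu, Zhou and Feng (2024) proved that each local fit recovers its active components, using a primal-dual witness and a concentration theorem for the Stiefel manifold. We give a short, self-contained proof that needs neither. A single residual estimate shows that, in a box around the truth, the objective decreases when inactive blocks are deleted and when an active block moves inward from the boundary. Convexity then locates the minimizer, and one union bound over scalar tail inequalities supplies the estimate. The conclusion is stronger than the original: it holds for all feature subsets at once, with a smaller failure probability and a weaker signal requirement. The limiting distribution of the debiased estimator follows from the same two lemmas.

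*Keywords:* Decorrelation; Feature-distributed learning; Group lasso; Sparse additive model; Support recovery.

## 1 Introduction

When the features of a regression problem are spread over several machines, each machine fits a misspecified model, because the signal stored elsewhere remains in the response. Decorrelating the design beforehand can make this omission harmless. He et al. (2024) built the DDAC-SpAM algorithm for additive models on this idea. Their main result, Theorem 1, states that with high probability a local machine selects exactly the active variables that it stores.

The decorrelating transformation was studied for the lasso by Jia and Rohe (2015). Wang et al. (2016) applied it to feature-distributed linear regression, and Nouraie and Muller (2026) survey its relatives. The analysis of Wang et al. goes through pairwise coherence and sup-norm bounds in the manner of Lounici (2008); see Lounici et al. (2011) for such bounds with groups. For additive models, Ravikumar et al. (2009) proved selection consistency on a single machine by the primal-dual witness method of Wainwright (2009).

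The only proof of the distributed additive result that we know of is the original one, which also uses a witness. It imports a matrix concentration theorem from Jia and Rohe (2015) and derives five lemmas from it. It then inverts the active Gram matrix, bounds four terms in the estimation error, and feeds the result into a second four-term bound for the inactive subgradients. Eight events are intersected at the end.

In this paper we replace that argument by two short lemmas, both proved in full. The starting point is that, under the stated conditions, the penalty level dominates the leakage of the *entire* signal between blocks. There is therefore no need to treat local and remote variables separately, or to bound the estimation error before excluding inactive variables. One inequality for the residual rules out both false positives and false negatives, by comparing values of the objective. The proof of sparsistency uses no subgradient, dual certificate, inverse Gram matrix or random matrix theorem.

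The individual devices are classical. Deleting null coordinates near the truth is the idea of Lemma 1 of Fan and Li (2001). A sup-norm box appears in Fan and Lv (2011), who verify optimality conditions under an irrepresentable-type assumption. Trapping a convex minimizer by its behavior on a boundary is standard (Hjort and Pollard, 1993). Our probability bound uses the random-vector view of projections in Dasgupta and Gupta (2003) and the net argument of Baraniuk et al. (2008). Our contribution is the reduction of the theorem to these devices through Lemma S.1.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and Section 5 discusses the scope of the argument. Complete proofs are in the supplementary material that follows the references.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. A vector $b\in\mathbb R^{pd}$ consists of blocks $b_1,\dots,b_p\in\mathbb R^d$, and $\operatorname{supp}(b)=\{j:b_j\ne0\}$. Likewise, $A_j$ is the $j$-th block of $d$ columns of a matrix $A$, and $A_T$ collects the blocks indexed by $T$. Limits are taken as $n\to\infty$.

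## 2 Sparse Additive Model

We observe
$$
y_\ell=\sum_{j=1}^p f_j(x_{\ell j})+\varepsilon_\ell,\qquad \ell=1,\dots,n.
$$
The design $X=(x_{\ell j})$ is random with entries in $[0,1]$, each $f_j(x_{\ell j})$ has mean zero, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The active set $S=\{j:f_j\neq0\}$ has size $s\ge1$.

**Condition 1.** There are constants $B,C>0$ such that, for every $j$,
$$
f_j=\sum_{k\ge1}\beta_{jk}\psi_{jk},\qquad \sum_{k\ge1}k^4\beta_{jk}^2\le C^2,\qquad \sup_{k,x}|\psi_{jk}(x)|\le B,
$$
where $\{\psi_{jk}\}_{k\ge1}$ is the basis used for the $j$-th component.

Truncate each expansion after $d=d_n$ terms and put $N=pd$. Let $\Psi$ be the $n\times N$ matrix with blocks $\Psi_j=(\psi_{jk}(x_{\ell j}))_{\ell\le n,\,k\le d}$. Let $\beta$ have blocks $\beta_j=(\beta_{jk})_{k\le d}$, which vanish for $j\notin S$. Then $Y=\Psi\beta+Z+\varepsilon$, where $Z$ is the truncation error. As in He et al. (2024), the Cauchy–Schwarz inequality gives
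$$
\sum_{k>d}|\beta_{jk}|\le C\Big(\sum_{k>d}k^{-4}\Big)^{1/2}\le Cd^{-3/2}.
$$
Hence Condition 1 implies
$$
\|\beta\|\le C\sqrt s,\qquad \|Z\|\le BC\sqrt n\,s\,d^{-3/2}. \tag{1}
$$

## 3 DDAC-SpAM Estimator

Let $N\ge n$, and set $F=(\Psi\Psi^{\mathsf T})^{-1/2}$, $\widetilde\Psi=F\Psi$ and $\widetilde Y=FY$. A machine holding the features $J\subseteq\{1,\dots,p\}$ minimizes
$$
\frac1{2n}\|\widetilde Y-\widetilde\Psi b\|^2+\frac{\lambda_n}{\sqrt n}\sum_{j}\|\widetilde\Psi_jb_j\| \tag{2}
$$
over all $b$ with $\operatorname{supp}(b)\subseteq J$. We denote a minimizer by $\hat\beta^J$.

Given a partition $J_1,\dots,J_m$ of the features, machine $i$ reports $\hat S^{(i)}=\operatorname{supp}(\hat\beta^{J_i})$ as its estimate of $S^{(i)}=S\cap J_i$. The central machine forms $\hat S=\bigcup_i\hat S^{(i)}$. We write $p_i=|J_i|$ and $s_i=|S^{(i)}|$.

It is convenient to rescale. Put
$$
H=\sqrt{N/n}\,F,\qquad A=H\Psi,\qquad W=HY,\qquad e=H(Z+\varepsilon),\qquad \lambda=\sqrt N\lambda_n .
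$$
Then $W=A\beta+e$, and $N$ times the objective (2) equals
$$
L(b)=\tfrac12\|W-Ab\|^2+\lambda\sum_j\|A_jb_j\|. \tag{3}
$$

**Remark 1.** This is the estimator analyzed by He et al. (2024): (2) is equation (S.2) of their supplement, and our $\lambda$ is their $\tilde\lambda_n$. The blockwise QR form in their Section 3 is the same problem, with the tuning parameter there equal to $2\lambda_n/\sqrt n$. Their implementation also standardizes the data and adds a ridge term to $\Psi\Psi^{\mathsf T}$. Those steps enter neither their proofs nor ours.

## 4 Theoretical Results

We keep the assumptions of He et al. (2024), with their numbering.

**Condition 2.** The matrix $\widetilde\Psi$ is uniform on the Stiefel manifold. That is, $\widetilde\Psi\widetilde\Psi^{\mathsf T}=I_n$, and $\widetilde\Psi O$ has the law of $\widetilde\Psi$ for each fixed orthogonal $N\times N$ matrix $O$.

**Condition 3.** For some constants $0<\alpha\le1$ and $\delta,\xi,\gamma>0$,
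$$
\mathrm P\{\lambda_{\min}(\Psi\Psi^{\mathsf T}/N)>\delta n^{\alpha-1}\}\ge1-\exp(-\xi n^\gamma).
$$

**Condition 4.** We have $d\to\infty$, $\lambda\to0$,
$$
\frac{s^2d}{n\lambda^2}\to0,\qquad \frac{n^{1-\alpha}s^2}{d^3\lambda^2}\to0,\qquad \frac{sd}{n^\alpha\lambda^2}\to0, \tag{4}
$$
and $\sqrt s\,\lambda/\rho_n\to0$, where $\rho_n=\min_{j\in S}\|\beta_j\|_\infty$.

**Condition 5.** $p=o(\exp(sd))$.

From the requirement on $\rho_n$ we shall use only the weaker statement that, for large $n$,
$$
\min_{j\in S}\|\beta_j\|\ge2\lambda. \tag{5}
$$

The first limit in (4) explains why a short proof is possible. On $s+1$ blocks, $A^{\mathsf T}A$ differs from the identity by about $\sqrt{sd/n}$. Applied to any vector no longer than $\beta$, this discrepancy is of order $\sqrt{s^2d/n}=o(\lambda)$.

**Theorem 1.** *Assume Conditions 1–5. For all sufficiently large $n$, with probability at least*
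$$
1-\exp(-\xi n^\gamma)-\exp(-sd),
$$
*the following holds simultaneously for every $J\subseteq\{1,\dots,p\}$: the minimizer $\hat\beta^J$ is unique,*
$$
\operatorname{supp}(\hat\beta^J)=S\cap J,\qquad\text{and}\qquad \|\hat\beta^J_j-\beta_j\|<2\lambda\quad\text{for all } j\in J.
$$
*This remains true when $\sqrt s\,\lambda/\rho_n\to0$ is replaced by (5).*

**Corollary 1.** *Under the same assumptions, for all sufficiently large $n$ and any partition of the features, even one that depends on the data,*
$$
\mathrm P\big(\hat S^{(i)}=S^{(i)}\text{ for all } i,\ \text{and } \hat S=S\big)\ge1-\exp(-\xi n^\gamma)-\exp(-sd)\to1 .
$$

Theorem 1 of He et al. (2024) assumes in addition that $s_i>0$, and asserts that
$$
\mathrm P(\hat S^{(i)}=S^{(i)})\ge 1-\exp(-\xi n^\gamma)-16(p_i-s_i+1)\exp(-sd).
$$
Their Corollary 1 is the analogous bound for $\hat S=S$, with the factor $16(p-s+1)$. Both factors exceed one, so both results follow from Corollary 1.

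The same lemmas give their second theorem, on inference. Let $\hat\beta=\sum_i\hat\beta^{J_i}$. In our notation, their debiased estimator, normalizing matrix and test statistic are
$$
\hat\beta^u=\hat\beta+A^{\mathsf T}(W-A\hat\beta),\qquad M_j=\sigma^{-1}(A_j^{\mathsf T}H^2A_j)^{-1/2},\qquad \mathcal T_j=\|M_j\hat\beta_j^u\|^2 .
$$

**Condition 6.** For some constants $\delta',\xi',\gamma'>0$,
$$
\mathrm P\{\lambda_{\max}(\Psi\Psi^{\mathsf T}/N)\le\delta'\}\ge1-\exp(-\xi'n^{\gamma'}).
$$

**Condition 7.** $ns^2d^{-3}\to0$ and $\sqrt s\,\lambda n^{1/4}\to0$.

Because $d$ grows with $n$, we state the normal and chi-squared approximations explicitly.

**Theorem 2.** *Under Conditions 1–7, for any partition of the features,*
$$
M_j(\hat\beta^u_j-\beta_j)=w_j+\Delta_j,
$$
*where $w_j\sim\mathcal N(0,I_d)$ and $\max_j\|\Delta_j\|\to0$ in probability. If $\beta_j=0$, then*
$$
\sup_x|\mathrm P(\mathcal T_j\le x)-\mathrm P(\chi^2_d\le x)|\to0.
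$$

## 5 Discussion

The event on which our proof operates does not refer to the machines. This is why the number of machines, the rule for dividing the features and the presence of machines without signal play no role. Working in a box also controls each block separately, which removes the factor $\sqrt s$ from the signal requirement. A requirement of order $\lambda$ agrees with the result of Wang et al. (2016) for linear models.

The argument relies on the penalty dominating the leakage of the whole signal. This is natural for distributed fitting, since a machine cannot fit signal that it does not store. On a single machine with very little noise, smaller penalties can succeed, and our argument does not cover that regime. We have also taken Condition 2 as given, as the original theorem does, and make no claim that a particular spline design satisfies it. For Theorem 1 it is used only to bound the tails of $\|Av\|^2$ for a fixed vector $v$, so any design obeying (S.4) below would serve.

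## Supplementary Material

Lemma S.1 is deterministic, and Lemma S.2 verifies its hypothesis. The proofs of the results in Section 4 come after them.

**Lemma S.1.** *Let $W=A\beta+e$, where $\operatorname{supp}(\beta)=S\neq\emptyset$ and (5) holds with $\lambda>0$. Let $\eta\|\beta\|\le\lambda/4$, and suppose that*
$$
\|A_{S\cup\{j\}}^{\mathsf T}A_{S\cup\{j\}}-I\|\le\eta\quad\text{and}\quad\|A_j^{\mathsf T}e\|\le\lambda/4\qquad\text{for all } j. \tag{S.1}
$$
*Then, for every $J$, the function $L$ in (3) has a unique minimizer $b$ among the vectors supported in $J$. It satisfies $\operatorname{supp}(b)=S\cap J$ and $\|b_j-\beta_j\|<2\lambda$ for $j\in J$.*

**Proof of Lemma S.1.** Since $\|\beta\|\ge2\lambda$, we have $\eta\le1/8$. Thus $\frac78\|v\|\le\|A_jv\|\le\frac98\|v\|$ for all $j$ and $v$. Let $b$ be any minimizer of $L$ on the compact box
$$
D=\{c:\ \operatorname{supp}(c)\subseteq J,\ \ \|c_j-\beta_j\|\le2\lambda\text{ for all } j\in J\}.
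$$
Let $u\in D$ be obtained from $b$ by setting the blocks outside $S$ to zero, and put
$$
r=W-Au=A(\beta-u)+e.
$$
Every block satisfies $\|\beta_j-u_j\|\le\|\beta_j\|$. For $j\in S\cap J$ this follows from (5), and for all other $j$ we have $u_j=0$. So $\beta-u$ is supported in $S$ and has norm at most $\|\beta\|$, and (S.1) gives
$$
\|A_j^{\mathsf T}r-(\beta_j-u_j)\|\le\eta\|\beta\|+\lambda/4\le\lambda/2\qquad\text{for all } j. \tag{S.2}
$$

*Deleting the inactive blocks.* For $j\notin S$, (S.2) reads $\|A_j^{\mathsf T}r\|\le\lambda/2$. Therefore
$$
\begin{aligned}
0\ge L(b)-L(u)&=\tfrac12\|A(b-u)\|^2+\sum_{j\notin S}\big(\lambda\|A_jb_j\|-\langle A_j^{\mathsf T}r,b_j\rangle\big)\\
&\ge\big(\tfrac78-\tfrac12\big)\lambda\sum_{j\notin S}\|b_j\|,
\end{aligned}
$$
which forces $b=u$.

*Moving a block inward.* Suppose that $h=\beta_j-b_j$ has norm $2\lambda$ for some $j\in J$. By (S.2), $\langle A_j^{\mathsf T}r,h\rangle\ge\frac32\lambda\|h\|$. For $0<t<1$, adding $th$ to $b_j$ keeps the vector in $D$. By the triangle inequality, it changes $L$ by at most
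$$
t\big(\lambda\|A_jh\|-\langle A_j^{\mathsf T}r,h\rangle\big)+\tfrac{t^2}2\|A_jh\|^2\le\big(\tfrac98-\tfrac32\big)t\lambda\|h\|+\tfrac{t^2}2\|A_jh\|^2 .
$$
This is negative for small $t$, a contradiction. Hence $\|b_j-\beta_j\|<2\lambda$ for all $j\in J$. Together with (5) and $b=u$, this gives $\operatorname{supp}(b)=S\cap J$.

*Removing the box.* Work in the space of vectors supported in $J$. We have shown that no minimizer over $D$ lies on the boundary of $D$. If some $c\notin D$ had $L(c)\le L(b)$, then by convexity the segment from $b$ to $c$ would meet the boundary at such a minimizer. So the minimizers over the whole space are exactly those over $D$. They are all supported in $S$, where $L$ is strictly convex because $A_S$ is injective. The minimizer is therefore unique. $\square$

**Lemma S.2.** *Assume Conditions 1, 2, 3 and 5, together with (4) and (5), and put $\eta=\lambda/(4C\sqrt s)$. For all sufficiently large $n$, (S.1) holds with probability at least $1-\exp(-\xi n^\gamma)-\exp(-sd)$.*

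**Proof of Lemma S.2.** By (1) and (5), $\eta\le1/8$. Let $E$ be the event in Condition 3. On $E$ we have $\|H\|^2\le1/(\delta n^\alpha)$.

*Reduction to finitely many directions.* For each set $T=S\cup\{j\}$, take a maximal $\frac14$-separated set of unit vectors supported in $T$. The dimension is at most $2sd$, so a volume comparison shows that this set has at most $9^{2sd}$ points. By Condition 5, the union $\mathcal V$ of these sets has at most $p\,9^{2sd}\le\exp(6sd)$ points for large $n$. We claim that (S.1) holds if $E$ occurs and
$$
\big|\|Av\|^2-1\big|\le\eta/2\quad\text{and}\quad\langle Av,H\varepsilon\rangle\le\lambda/16\qquad\text{for all } v\in\mathcal V. \tag{S.3}
$$
Indeed, approximating a maximizing unit vector to within $\frac14$ gives
$$
\|A_T^{\mathsf T}A_T-I\|\le\tfrac\eta2+\tfrac12\|A_T^{\mathsf T}A_T-I\|,\qquad \|A_T^{\mathsf T}H\varepsilon\|\le\tfrac\lambda{16}+\tfrac14\|A_T^{\mathsf T}H\varepsilon\|.
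$$
So these two norms are at most $\eta$ and $\lambda/8$, respectively. By (1) and the second limit in (4), we also have, for large $n$,
$$
\|A_j^{\mathsf T}HZ\|\le2BC\delta^{-1/2}n^{(1-\alpha)/2}s\,d^{-3/2}\le\lambda/8 .
$$
This proves the claim.

*One direction.* Fix a unit vector $v$, and let $g\sim\mathcal N(0,I_N)$ be independent of $X$. By Condition 2, the law of $\|Av\|^2$ is the same for all unit vectors. It is therefore the law of
$$
\frac{\|Ag\|^2}{\|g\|^2}=\frac{\|\widetilde\Psi g\|^2/n}{\|g\|^2/N}.
$$
The numerator has law $\chi^2_n/n$, because $\widetilde\Psi\widetilde\Psi^{\mathsf T}=I_n$. The denominator has law $\chi^2_N/N$.

For $|\theta|\le\frac14$ we have $\mathrm E\exp\{\theta(\chi_1^2-1)\}=\exp(-\theta)(1-2\theta)^{-1/2}\le\exp(2\theta^2)$. Markov's inequality with $\theta=\pm t/4$ then gives the usual bound
$$
\mathrm P(|\chi_k^2/k-1|>t)\le2\exp(-kt^2/8),\qquad 0<t\le1.
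$$
If the numerator and the denominator are both within $t=\eta/6$ of one, their ratio is within $\eta/2$ of one. Since $N\ge n$,
$$
\mathrm P\big(\big|\|Av\|^2-1\big|>\eta/2\big)\le4\exp(-n\eta^2/288). \tag{S.4}
$$

Next, condition on any $X$ for which $E$ occurs and $\|Av\|^2\le2$. Then $\langle Av,H\varepsilon\rangle$ is centered normal with variance at most $2\sigma^2/(\delta n^\alpha)$. It exceeds $\lambda/16$ with probability at most $\exp\{-\delta n^\alpha\lambda^2/(1024\sigma^2)\}$.

*Union bound.* The probability that $E$ occurs and (S.3) fails is thus at most
$$
\exp(6sd)\left[4\exp\Big(-\frac{n\eta^2}{288}\Big)+\exp\Big(-\frac{\delta n^\alpha\lambda^2}{1024\sigma^2}\Big)\right].
$$
The first and third limits in (4) say that $n\eta^2/(sd)\to\infty$ and $n^\alpha\lambda^2/(sd)\to\infty$. So this bound is eventually below $\exp(-sd)$. Adding $\mathrm P(E^c)\le\exp(-\xi n^\gamma)$ finishes the proof. $\square$

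**Proof of Theorem 1.** Condition 4 implies (5) for large $n$. By (1), the choice $\eta=\lambda/(4C\sqrt s)$ satisfies $\eta\|\beta\|\le\lambda/4$. Apply Lemma S.1 on the event of Lemma S.2, which does not depend on $J$. $\square$

**Proof of Corollary 1.** Take $J=J_1,\dots,J_m$ in Theorem 1. The bound tends to one because $sd\to\infty$. $\square$

**Proof of Theorem 2.** We first check that $M_j$ is defined almost surely. Condition 4 gives $d\le n$ for large $n$. By Condition 2, the rank of $A_j$ has the law of the rank of $\widetilde\Psi G$, where $G$ is an independent $N\times d$ standard Gaussian matrix. The product is an $n\times d$ standard Gaussian matrix, so it has rank $d$.

We use the usual debiasing decomposition (van de Geer et al., 2014; He et al., 2024). With $K_j=M_jA_j^{\mathsf T}H$,
$$
M_j(\hat\beta_j^u-\beta_j)=K_j\varepsilon+K_jZ+M_jq_j,\qquad q_j=A_j^{\mathsf T}A(\beta-\hat\beta)-(\beta_j-\hat\beta_j).
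$$
The matrix $K_j$ depends only on $X$ and satisfies $K_jK_j^{\mathsf T}=\sigma^{-2}I_d$. Hence $w_j=K_j\varepsilon\sim\mathcal N(0,I_d)$ and $\|K_jZ\|\le\|Z\|/\sigma$.

With probability tending to one, both (S.1) and the event in Condition 6 hold. Lemma S.1 then shows that $\beta-\hat\beta$ is supported in $S$ and has norm at most $2\lambda\sqrt s$. Thus
$$
\|q_j\|\le2\eta\lambda\sqrt s=\lambda^2/(2C).
$$
Moreover, $\lambda_{\min}(H^2)\ge1/(n\delta')$ and $\|A_jv\|\ge\frac78\|v\|$, so $\|M_j\|\le2\sqrt{n\delta'}/\sigma$. By (1) and Condition 7, the remainder $\Delta_j=K_jZ+M_jq_j$ satisfies
$$
\max_j\|\Delta_j\|\le\frac{BC}{\sigma}\sqrt n\,s\,d^{-3/2}+\frac{\sqrt{\delta'}}{C\sigma}\sqrt n\,\lambda^2\to0 .
$$

Finally, if $\beta_j=0$, then $\big|\sqrt{\mathcal T_j}-\|w_j\|\big|\le\|\Delta_j\|$. The density of $\|w_j\|$ is bounded uniformly in $d$, by Stirling's formula at its mode $\sqrt{d-1}$. The distribution functions of $\sqrt{\mathcal T_j}$ and $\|w_j\|$ therefore differ by $o(1)$ uniformly, which is the chi-squared statement. $\square$
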